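\documentclass[final,3p,times]{elsarticle}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newdefinition{definition}[theorem]{Definition}
\newdefinition{problem}[theorem]{Problem}
\newproof{proof}{Proof}

\newcommand{\eps}{\varepsilon}
\newcommand{\supCN}{\mathop{\mathrm{sup\,CN}}}
\newcommand{\ol}{\overline}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Distributed Computation Theorem\\ of Relaxed Coordination Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  In this paper, we give a short, self-contained proof of the main constructive theorem of relaxed coordination control, due to Komenda, Masopust, and van Schuppen. For a conditionally decomposable specification, the theorem identifies the supremal conditionally controllable and conditionally normal sublanguage with the product of two locally supremal languages, provided that these are nonconflicting and that the intersection of their projections to the coordinator alphabet is controllable and normal. We express controllability and normality together as invariance under one relation on words. Projections preserve this relation, and the theorem follows by tracing a single step of it. No result on controllability or normality of synchronous products is needed. The argument also works under a weaker condition on the coordinator alphabet, which is necessary and sufficient when the observation is full and the local languages are nonconflicting.
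\end{abstract}

\end{frontmatter}

\section{Introduction}
  In this paper, we revisit the distributed synthesis of supervisors for modular discrete-event systems with a coordinator. The theory of Ramadge and Wonham~\cite{RW87} provides a least restrictive supervisor for a plant given as one automaton. When the plant is a product of components, this automaton may be too large to build. Coordination control~\cite{KvS08,KMS12} avoids building it. Each component is composed with a coordinator, whose alphabet contains the shared events, and is then supervised on its own.

  Komenda, Masopust, and van Schuppen~\cite{KMS15} introduced a relaxed form of this architecture. They characterized the achievable specifications~\cite[Theorem~7]{KMS15} and showed how to compute a sublanguage of a specification that is not achievable. Their main constructive result~\cite[Theorem~13]{KMS15} concerns the supremal controllable and normal sublanguages $N_1$ and $N_2$ of the two local parts of a conditionally decomposable specification. If $N_1$ and $N_2$ are nonconflicting, and the intersection of their projections to the coordinator alphabet is controllable and normal, then $M=N_1\parallel N_2$ is the supremal conditionally controllable and conditionally normal sublanguage.

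  The proof in~\cite{KMS15} is a calculation with languages. It distributes projections over products in order to write each local projection of $M$ as the product of $N_i$ and the coordinator projection of $M$. It then transfers nonconflictingness to this new pair of languages, obtains controllability from a product lemma of Feng~\cite{Feng07}, and obtains normality from a second calculation. The earlier version for the original architecture~\cite[Theorems~4 and~18]{KMS14} also treats the two properties separately. That line of work continues in~\cite{KM16} and in the multilevel setting of~\cite{KMS15b}, which uses product and transitivity lemmata for both properties. The relaxed theorem for full observation is restated without proof in~\cite{KMS16}. A uniform treatment of a different question, the comparison of local and monolithic synthesis, is given for prefix-closed languages in~\cite{KLS19}.

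  Our proof works with words. We write $s\to t$ if $t$ extends $s$ by an uncontrollable event or has the same observation as $s$. A language is controllable and normal exactly when no such step within the plant leaves its prefix closure, and the projection of a step is again a step. Hence one step can be checked in a local plant and in the coordinator at the same time. This removes the factorization of the projections of $M$, the transfer of nonconflictingness, the product lemma, and the second calculation. The only construction left is one interleaving of two words.

  Several ingredients are known. Controllability and normality are viewed as topological properties by Lin and Su~\cite{LS21}. The interleaving is the standard fact behind the distributivity of projections over products~\cite{WC19}. The easy maximality half of the proof is as in~\cite{KMS15}, and our last step has a counterpart in the normality argument of~\cite[Theorem~18]{KMS14}. Our contribution is the observation that one projection-stable relation replaces everything else.

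  Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:synthesis} states the control problem and proves the existence theorem of~\cite{KMS15} from the definitions; the idea there is classical. Section~\ref{sec:distributed}, which does not use that theorem, contains the short proof (Theorem~\ref{thm:main}), two further applications of the same argument, and examples. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries and definitions}\label{sec:prelim}
  We fix a finite alphabet $\Sigma$, a set $\Sigma_u\subseteq\Sigma$ of {\em uncontrollable\/} events, and a set $\Sigma_o\subseteq\Sigma$ of {\em observable\/} events. No relation between these two sets is assumed. The observation is {\em full\/} if $\Sigma_o=\Sigma$. We write $\eps$ for the empty word and $\ol{X}$ for the set of prefixes of words of a language $X$.

  \paragraph{Natural projections}
  For $A\subseteq\Sigma$, the {\em projection\/} $P_A$ erases the letters outside $A$. We regard every projection as a map from $\Sigma^*$ to itself. Then $P_AP_B=P_{A\cap B}$, so any two projections commute. Moreover, $P_A(\ol{X})=\ol{P_A(X)}$. The observation of a word is given by $Q=P_{\Sigma_o}$.

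  \paragraph{Synchronous product and generators}
  For $X$ over $A$ and $Y$ over $B$, let $X\parallel Y=\{w\in(A\cup B)^*\mid P_A(w)\in X,\ P_B(w)\in Y\}$. The two languages are {\em nonconflicting\/} if $\ol{X}\parallel\ol{Y}=\ol{X\parallel Y}$. A {\em generator\/} $G$ is a deterministic finite automaton with a partial transition function. It has a prefix-closed generated language $L(G)$ and a marked language $L_m(G)\subseteq L(G)$. The generated and marked languages of $G\parallel G'$ are the products of the corresponding languages of $G$ and $G'$.

  \paragraph{Supervisors}
  A {\em supervisor\/} for a generator $G$ over $A$ assigns to every $y\in Q(L(G))$ a set $S(y)$ with $A\cap\Sigma_u\subseteq S(y)\subseteq A$. The language $L(S/G)$ is built from $\eps$ by extending a word $s$ to $s\sigma$ whenever $s\sigma\in L(G)$ and $\sigma\in S(Q(s))$. We put $L_m(S/G)=L(S/G)\cap L_m(G)$ and call $S$ {\em nonblocking\/} if $\ol{L_m(S/G)}=L(S/G)$.

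  \paragraph{Controllability, normality, and observability}
  Let $L$ be prefix-closed. With respect to $L$, a language $X\subseteq L$ is
  \begin{itemize}
    \item {\em controllable\/} if $\ol{X}\Sigma_u\cap L\subseteq\ol{X}$;
    \item {\em normal\/} if $Q^{-1}Q(\ol{X})\cap L\subseteq\ol{X}$ (the reverse inclusion is automatic);
    \item {\em observable\/} if $s\in\ol{X}$, $s\sigma\in L$, $s'\sigma\in\ol{X}$, and $Q(s)=Q(s')$ imply $s\sigma\in\ol{X}$, for all $\sigma\in\Sigma\setminus\Sigma_u$.
  \end{itemize}
  If $L$ is over a subalphabet, then restricting $\Sigma_u$ and $Q$ to that subalphabet, as is done in~\cite{KMS15}, gives the same notions. The first two inclusions are preserved under unions. Therefore every $X\subseteq L$ has a largest controllable and normal sublanguage, denoted by $\supCN(X,L)$.

\section{Coordination control synthesis}\label{sec:synthesis}
  Let $G_1$, $G_2$, and the {\em coordinator\/} $G_k$ be generators over $\Sigma_1$, $\Sigma_2$, and $\Sigma_k$, where $\Sigma_1\cap\Sigma_2\subseteq\Sigma_k\subseteq\Sigma_1\cup\Sigma_2=\Sigma$. For $i=1,2$, let $\Sigma_{i+k}=\Sigma_i\cup\Sigma_k$, and let $P_{i+k}$ and $P_k$ be the projections to $\Sigma_{i+k}$ and $\Sigma_k$. We abbreviate
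  \[
    G_{i+k}=G_i\parallel G_k,\qquad L_{i+k}=L(G_{i+k}),\qquad L_k=L(G_k).
  \]
  By the definition of the product, $P_k(L_{i+k})\subseteq L_k$.

  \begin{problem}[Relaxed coordination control~\cite{KMS15}]\label{problem}
    Let $K\subseteq L_m(G_1\parallel G_2\parallel G_k)$ be {\em conditionally decomposable}, that is, $K=P_{1+k}(K)\parallel P_{2+k}(K)$, and let the same hold for $\ol{K}$. Find nonblocking supervisors $S_i$ for $G_{i+k}$ with $L_m(S_i/G_{i+k})\subseteq P_{i+k}(K)$, for $i=1,2$, and $L_m(S_1/G_{1+k})\parallel L_m(S_2/G_{2+k})=K$.
  \end{problem}

  \begin{definition}[Conditional properties~\cite{KMS15}]
    A language $X\subseteq L_m(G_1\parallel G_2\parallel G_k)$ is {\em conditionally controllable\/} ({\em normal}, {\em observable\/}) if $P_{i+k}(X)$ is controllable (normal, observable) with respect to $L_{i+k}$, for $i=1,2$. It is {\em conditionally closed\/} if it is nonempty and $P_{i+k}(X)=\ol{P_{i+k}(X)}\cap L_m(G_{i+k})$, for $i=1,2$.
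  \end{definition}

  In~\cite{KMS15}, the existence theorem is reduced to the monolithic theorem of Lin and Wonham~\cite{LW88}. We keep the reduction and include the classical argument, arranged so that it gives both implications at once.

  \begin{theorem}[{\cite[Theorem~7]{KMS15}}]\label{thm:exist}
    Problem~\ref{problem} has a solution if and only if $K$ is conditionally controllable, conditionally observable, and conditionally closed.
  \end{theorem}
  \begin{proof}
    Let $K_i=P_{i+k}(K)$. Languages $Y_i\subseteq K_i$ satisfy $Y_1\parallel Y_2=K$ if and only if $Y_i=K_i$ for both $i$: apply $P_{i+k}$ in one direction and decomposability in the other. Thus $S_1$ and $S_2$ form a solution if and only if
    \[
      L(S_i/G_{i+k})=\ol{K_i}\quad\text{and}\quad \ol{K_i}\cap L_m(G_{i+k})=K_i,\qquad i=1,2.
    \]
    Since $\eps\in L(S_i/G_{i+k})$, conditional closedness is necessary. We assume it, so that only the first equality remains.

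    For an observation $y$, consider the words $s\sigma\in L_{i+k}$ with $s\in\ol{K_i}$ and $Q(s)=y$. Put $\sigma$ into $E(y)$ if $s\sigma\in\ol{K_i}$, and into $F(y)$ if $s\sigma\notin\ol{K_i}$. By induction on the length of words, $L(S_i/G_{i+k})=\ol{K_i}$ if and only if every $S_i(y)$ contains $E(y)$ and avoids $F(y)$. Such a supervisor exists if and only if $F(y)\cap\Sigma_u=\emptyset$ and $F(y)\cap(E(y)\setminus\Sigma_u)=\emptyset$ for all $y$. These two conditions are the definitions of controllability and observability of $K_i$.
  \qed\end{proof}

\section{Distributed computation of sublanguages}\label{sec:distributed}
  For words $s,t\in\Sigma^*$, define
  \[
    s\to t\quad\text{if}\quad t\in s\Sigma_u\ \text{ or }\ Q(t)=Q(s).
  \]
  Read word by word, the definitions say that $X\subseteq L$ is controllable and normal with respect to $L$ if and only if
  \begin{equation}\label{eq:inv}
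    s\in\ol{X}\ \text{ and }\ s\to t\in L\quad\text{imply}\quad t\in\ol{X}.
  \end{equation}
  Furthermore, for every projection $P$,
  \begin{equation}\label{eq:proj}
    s\to t\quad\text{implies}\quad P(s)\to P(t).
  \end{equation}
  Indeed, if $t=su$ with $u\in\Sigma_u$, then $P(t)$ is $P(s)u$ or $P(s)$. If $Q(t)=Q(s)$, then $QP(t)=QP(s)$, because $P$ and $Q$ commute.

\subsection{The supremal sublanguage}
  In the setting of Problem~\ref{problem}, define
  \begin{equation}\label{eq:def}
    N_i=\supCN(P_{i+k}(K),L_{i+k})\quad(i=1,2),\qquad
    M=N_1\parallel N_2,\qquad
    C=P_k(N_1)\cap P_k(N_2).
  \end{equation}
  The definition of the product gives $P_{i+k}(M)\subseteq N_i$, and hence $P_k(M)\subseteq C$. We also use that a word over $\Sigma_{1+k}$ and a word over $\Sigma_{2+k}$ with the same image under $P_k$ can be {\em merged}, that is, they are the two projections of one word (Lemma~\ref{lem:merge}).

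  \begin{theorem}[{\cite[Theorem~13]{KMS15}}]\label{thm:main}
    In the setting of Problem~\ref{problem} and~\eqref{eq:def}, let $N_1$ and $N_2$ be nonconflicting, and let $C$ be controllable and normal with respect to $L_k$. Then $M$ is the supremal (that is, the largest) conditionally controllable and conditionally normal sublanguage of $K$.
  \end{theorem}
  \begin{proof}
    We have $M\subseteq P_{1+k}(K)\parallel P_{2+k}(K)=K$. If $X\subseteq K$ is conditionally controllable and conditionally normal, then $P_{i+k}(X)\subseteq N_i$ for $i=1,2$ by the definition of $N_i$, so $X\subseteq M$. By symmetry, it remains to verify~\eqref{eq:inv} for $P_{1+k}(M)$ and $L_{1+k}$.

    Let $s\in P_{1+k}(\ol{M})$ and $s\to t\in L_{1+k}$. Since $s\in\ol{N_1}$, property~\eqref{eq:inv} of $N_1$ gives $t\in\ol{N_1}$. Since $P_k(s)\in\ol{C}$ and $P_k(s)\to P_k(t)\in L_k$ by~\eqref{eq:proj}, property~\eqref{eq:inv} of $C$ gives $P_k(t)\in\ol{C}\subseteq P_k(\ol{N_2})$. So $t$ merges with a word of $\ol{N_2}$, and nonconflictingness yields
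    \[
      t\in P_{1+k}(\ol{N_1}\parallel\ol{N_2})=P_{1+k}(\ol{M}),
    \]
    as required.
  \qed\end{proof}

  Under full observation every sublanguage of a plant is normal, so Theorem~\ref{thm:main} includes~\cite[Corollary~14]{KMS15}.

\subsection{The general case and a weaker condition}
  If $C$ is not controllable and normal, it is replaced in~\cite{KMS15} by $C'=\supCN(C,L_k)$. The same argument applies. The only difference is that nonconflictingness is now used before the merging instead of after it.

  \begin{theorem}[{\cite[Theorem~16]{KMS15}}]\label{thm:post}
    In the setting of Problem~\ref{problem} and~\eqref{eq:def}, let $N_i$ and $C'$ be nonconflicting, for $i=1,2$. Then $M'=C'\parallel N_1\parallel N_2$ is a conditionally controllable and conditionally normal sublanguage of $K$.
  \end{theorem}
  \begin{proof}
    We have $M'\subseteq M\subseteq K$. Let $s\in P_{1+k}(\ol{M'})$ and $s\to t\in L_{1+k}$. Then $s\in\ol{N_1}$ and $P_k(s)\in\ol{C'}$, so~\eqref{eq:inv} and~\eqref{eq:proj} give $t\in\ol{N_1}\parallel\ol{C'}=\ol{N_1\parallel C'}$. Thus $t$ is a prefix of some $t'\in N_1$ with $P_k(t')\in C'\subseteq P_k(N_2)$. Merging $t'$ with a word of $N_2$ shows that $t'\in P_{1+k}(M')$, hence $t\in P_{1+k}(\ol{M'})$. The second component is symmetric.
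  \qed\end{proof}

  The proof of Theorem~\ref{thm:main} visits only a part of the coordinator language, namely the prefix-closed language
  \[
    D=P_k(\ol{N_1})\cup P_k(\ol{N_2}),\qquad\text{which satisfies}\quad \ol{C}\subseteq D\subseteq L_k.
  \]
  This leads to a weaker hypothesis, similar in spirit to the mutual controllability of Lee and Wong~\cite{LW02}.

  \begin{proposition}\label{prop:exact}
    In the setting of Problem~\ref{problem} and~\eqref{eq:def}, let $N_1$ and $N_2$ be nonconflicting. If $C$ is controllable and normal with respect to $D$, then the conclusion of Theorem~\ref{thm:main} holds. Under full observation, the converse is also true.
  \end{proposition}
  \begin{proof}
    In the proof of Theorem~\ref{thm:main}, we know that $t\in\ol{N_1}$, and hence that $P_k(t)\in D$, before the hypothesis on $C$ is used. This proves the first claim.

    For the converse, only controllability of $C$ has to be shown. Let $y\in\ol{C}$, $u\in\Sigma_u$, and, say, $yu\in P_k(\ol{N_1})$. Cutting a preimage of $yu$ after its last letter from $\Sigma_k$ gives $su\in\ol{N_1}\subseteq L_{1+k}$ with $P_k(s)=y$. As $y\in P_k(\ol{N_2})$, merging and nonconflictingness give $s\in P_{1+k}(\ol{M})$. Conditional controllability of $M$ then gives $su\in P_{1+k}(\ol{M})$, so $yu\in P_k(\ol{M})\subseteq\ol{C}$.
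  \qed\end{proof}

\subsection{Examples}
  The proof of Theorem~\ref{thm:main} uses each of its two hypotheses once, and neither can be omitted. In the examples below, the observation is full, $\Sigma_u=\{u,v\}$, and each of $G_1$, $G_2$, $G_k$ generates the prefix closure of its marked language.

  First, let $\Sigma_1=\{a,b,u\}$, $\Sigma_2=\{a,b,v\}$, $\Sigma_k=\{a,b\}$, and
  \[
    L_m(G_1)=K=\{a,ub\},\qquad L_m(G_2)=\{a,b,bv\},\qquad L_m(G_k)=\{a,b\}.
  \]
  Then $N_1=\{a,ub\}$ and $N_2=C=C'=M=M'=\{a\}$. The language $C$ is controllable, but $M$ is not conditionally controllable, because $u\in L_{1+k}$. Hence nonconflictingness is needed in Theorems~\ref{thm:main} and~\ref{thm:post}. It must also be understood in~\cite[Corollary~17]{KMS15}, the full observation case of Theorem~\ref{thm:post}, whose statement does not repeat it.

  Second, let $\Sigma_1=\{c,u\}$, $\Sigma_2=\{d,u,v\}$, $\Sigma_k=\{u\}$, and
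  \[
    L_m(G_1)=\ol{\{cu\}},\qquad L_m(G_2)=\ol{\{duv\}},\qquad L_m(G_k)=\{\eps,u\}.
  \]
  For $K=\ol{\{cdu,dcu\}}$, the languages $N_1=\ol{\{cu\}}$ and $N_2=\{\eps\}$ are nonconflicting, but $M=\{\eps,c\}$ is not conditionally controllable, because $cu\in L_{1+k}$. Hence some hypothesis on $C$ is needed.

  Finally, for the same plant and $K=\{\eps\}$, we get $M=C=D=\{\eps\}$ and $C'=\emptyset$; a similar situation occurs in~\cite[Example~1]{KMS16}. Here Proposition~\ref{prop:exact} applies, whereas Theorem~\ref{thm:main} does not. Since $M'=\emptyset$, the language of Theorem~\ref{thm:post} need not be supremal.

\section{Conclusion}\label{sec:conclusion}
  The constructive theorems of relaxed coordination control rest on two facts about words: projections preserve the relation $\to$, and local words that agree on the coordinator alphabet can be merged. With these facts, Theorems~\ref{thm:main} and~\ref{thm:post} follow under their original hypotheses, for partial observation and for specifications that need not be prefix-closed. For nonconflicting local languages under full observation, the proof also shows exactly when their product is supremal. We do not claim such a converse under partial observation.

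\appendix
\section{An auxiliary result}
  The following fact is standard, cf.~\cite{WC19}.

  \begin{lemma}[Merging]\label{lem:merge}
    If $t_1\in\Sigma_{1+k}^*$ and $t_2\in\Sigma_{2+k}^*$ satisfy $P_k(t_1)=P_k(t_2)$, then some $w\in\Sigma^*$ satisfies $P_{1+k}(w)=t_1$ and $P_{2+k}(w)=t_2$.
  \end{lemma}
  \begin{proof}
    Write $t_1=x_0a_1x_1\cdots a_mx_m$ and $t_2=y_0a_1y_1\cdots a_my_m$, where $a_j\in\Sigma_k$ and the words $x_j$, $y_j$ have no letter in $\Sigma_k$. Since $\Sigma_{1+k}\cap\Sigma_{2+k}=\Sigma_k$, we can take $w=x_0y_0\,a_1\,x_1y_1\cdots a_m\,x_my_m$.
  \qed\end{proof}

\end{document}
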